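# Exact Calibration and Sharp Generalization Rates for Contrastive Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive representation learning (CRL) trains a scoring function on $n$ positive pairs, each compared with $m$ negatives. Li, Wei, Yang and Ying (2026) proved a calibration inequality for AUC-type retrieval, together with uniform generalization bounds. For the empirical risk minimizer, their results give retrieval regret of order $n^{-1/4}+m^{-1/2}$ in supervised CRL and $n^{-1/4}+m^{-1/4}$ in self-supervised CRL, with constants exponential in the inverse temperature. We sharpen this theory in three ways. (i) We find the exact calibration function. (ii) We determine how the uniform generalization gap depends on $m$ and on the temperature. (iii) We prove that the same minimizer has regret of order $n^{-1/2}+m^{-1}$ and $n^{-1/2}+m^{-1/2}$, respectively, up to approximation error, and with no exponential factor. These rates hold when the density ratio has a second moment on positive pairs, and our general bound does not need that moment. Lower bounds for the minimizer match each statistical term up to a logarithm.

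## 1 Introduction

Many retrieval and vision–language systems are pretrained by teaching a score $s:\mathcal X\times\mathcal Y\to\mathbb R$ to separate related pairs from unrelated ones (Radford et al., 2021). Let $p_x^+$ and $p_x^-$ be the laws of the positive and negative items for an anchor $x$. At temperature $\tau>0$, the population objective (Wang and Isola, 2020) is
$$
\mathcal L(s)=\mathbb E_x\mathbb E_{y\sim p_x^+}\,\tau\log \mathbb E_{y'\sim p_x^-}\exp\Big(\frac{s(x,y')-s(x,y)}{\tau}\Big).
$$
Li et al. (2026a) evaluate the learned score by the retrieval criterion
$$
\mathcal E(s)=\mathbb P\big(s(x,y)>s(x,y')\big)+\tfrac12\,\mathbb P\big(s(x,y)=s(x,y')\big),
$$
where $y\sim p_x^+$ and $y'\sim p_x^-$ are independent given $x$. Write $\mathcal L^*=\inf_s\mathcal L(s)$ and $\mathcal E^*=\sup_s\mathcal E(s)$, and call $\mathcal R(s)=\mathcal E^*-\mathcal E(s)$ the *regret*. They prove $\mathcal R(s)\le\sqrt{2(\mathcal L(s)-\mathcal L^*)/\tau}$, and they bound the gap between population and empirical risks uniformly over a class of networks.

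Combining these two results gives a slow rate for the trained model. Moreover, for scores in $[-B,B]$, the resulting bound is informative only when $m$ exceeds about $e^{8B/\tau}$. For cosine scores at $\tau=0.01$ this is $e^{800}$. We determine which of these features are inherent to CRL.

**The first contribution** is the exact calibration function. For every score,
$$
\mathcal L(s)-\mathcal L^*\ge\tau\,\Psi(\mathcal R(s)),\qquad \Psi(\varepsilon)=\sup_{\lambda>0}\Big\{\lambda\varepsilon-\log\frac{\sinh\lambda}{\lambda}\Big\},\tag{1}
$$
and $\Psi(\varepsilon)$ cannot be increased at any $\varepsilon\in(0,1)$.

**The second contribution** is a pair of uniform generalization bounds with optimal dependence on the negatives. The threshold $e^{8B/\tau}$ drops to $e^{2B/\tau}$, and this is the best possible for uniform convergence.

**The third and main contribution** bypasses uniform convergence. Let $r=dp_x^+/dp_x^-$. Let $b$ be the range of the scores divided by $\tau$, let $D$ be the metric entropy of the class, and let $\mathcal A$ be its approximation error. We show that the empirical risk minimizer (ERM) $\hat s$ satisfies
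$$
\mathbb E\,\mathcal R(\hat s)^2\le C\Big(\mathcal A+\frac{bD}{N}+b\,\Gamma_m\Big),\qquad \Gamma_m=\mathbb E_x\mathbb E_{y\sim p_x^+}\min\Big\{1,\frac{r(x,y)}m\Big\}^2.\tag{2}
$$
Here $C$ is an absolute constant, $N=n$ in the supervised regime, and $N=\min\{n,m\}$ in the self-supervised regime. The quantity $\Gamma_m$ depends on the data distribution but not on the temperature or the model. Table 1 compares the results.

**Table 1.** Bounds with $b=2B/\tau$. The last four rows omit constants, logarithmic factors and approximation error.

| Quantity | Li et al. (2026a) | This paper |
|---|---|---|
| Regret when $\mathcal L(s)-\mathcal L^*=\tau u$ | $\sqrt{2u}$ | $\Psi^{-1}(u)\le\sqrt{2u/3}$ |
| Uniform gap$/\tau$, $m$-term, supervised | $e^{4b}/m$ | $\log(1+e^b/m)$ |
| Uniform gap$/\tau$, $m$-term, self-supervised | $be^{2b}\sqrt{D/m}$ | $\log(1+\sqrt{e^bD/m})$ |
| ERM regret, supervised | $\sqrt b\,(D/n)^{1/4}+e^{2b}/\sqrt m$ | $\sqrt{bD/n}+\sqrt{b\Gamma_m}$ |
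| ERM regret, self-supervised | $\sqrt b\,(D/n)^{1/4}+\sqrt b\,e^{b}(D/m)^{1/4}$ | $\sqrt{bD/n}+\sqrt{bD/m}+\sqrt{b\Gamma_m}$ |

### 1.1 Related Work

Generalization bounds for CRL go back to Saunshi et al. (2019). Lei et al. (2023) reduced their growth in $m$, and Hieu and Ledent (2026) treat the supervised problem with many classes. We use the setting of Li et al. (2026a), including their distinction between the inner error, caused by the negatives, and the outer error, caused by the anchors. An $O(1/m)$ inner error also appears in Oko et al. (2025). The best earlier constant we know for the present loss is that of Whiteley (2026), whose bound reads $(e^b-1)^2/(8m)$ in our notation. Whiteley also shows that some exponential dependence is unavoidable for this error.

Exact calibration functions were developed for classification by Bartlett et al. (2006). For regret bounds in ranking, see Clémençon et al. (2008) and Agarwal (2014). Khajavi and Kuh (2016) determined the feasible region for the optimal AUC and the KL divergence between two distributions. Their boundary is $\Psi$ after a change of variable, and our extremal example uses the corresponding exponential family. The new content of (1) is that this curve controls the regret of an arbitrary score. Li et al. (2026b) bound the approximation error of inner-product scores and improve the calibration exponent under a margin condition. We assume no margin, and our subject is estimation error.

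The ERM is a Monte Carlo maximum likelihood estimator. Asymptotic theory for such estimators in regular parametric models accounts for both sample sizes (see Miasojedow et al., 2018), whereas (2) is non-asymptotic and allows misspecified, non-identifiable models. The role of $r/m$ parallels the importance sampling threshold of Chatterjee and Diaconis (2018). Our proof borrows the Hellinger argument for maximum likelihood (see Zhang, 2006), the idea of truncating importance weights (Ionides, 2008), and an inequality of Boucheron et al. (2003).

## 2 Problem Formulation

We assume that the density ratio $r(x,\cdot)=dp_x^+/dp_x^-$ exists and that $\mathcal L^*=-\tau\mathbb E^+\log r$ is finite. Here $\mathbb E^+$ denotes expectation over a positive pair. The letters $C,c$ denote positive absolute constants that may change from line to line.

Given i.i.d. positive pairs $(x_i,y_i)_{i\le n}$ and negatives $y'_{ij}$, the empirical risk is
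$$
\widehat{\mathcal L}(s)=\frac1n\sum_{i=1}^n\tau\log\Big(\frac1m\sum_{j=1}^m\exp\frac{s(x_i,y'_{ij})-s(x_i,y_i)}{\tau}\Big).
$$

### 2.1 Supervised CRL (SCRL)

Each anchor receives its own negatives. Given the positive pairs, the variables $y'_{ij}\sim p_{x_i}^-$ are independent. We set $N=n$.

### 2.2 Self-supervised CRL (SSCRL)

Here $p_x^+=p(\cdot\mid x)$, and $p_x^-$ is the marginal $p_{\mathcal Y}$. One i.i.d. sample $y'_1,\dots,y'_m\sim p_{\mathcal Y}$, independent of the positive pairs, serves all anchors, so that $y'_{ij}=y'_j$. We set $N=\min\{n,m\}$. Since $p_{\mathcal Y}$ is also the marginal law of the positives,
$$
\mathbb E_x\,r(x,y)=1\quad\text{for $p_{\mathcal Y}$-almost every }y.\tag{3}
$$

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $\nu a$ | $\int a(x,y)\,p_x^-(dy)$; a function $a\ge0$ is a *density* if $\nu a=1$ |
| $\hat\nu a$, also $z_a$ | average of $a(x,\cdot)$ over the $m$ negatives of the anchor $x$ |
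| $P_n$ | average over the $n$ anchors, each with its positive and its negatives |
| $q_s$ | the density $e^{s/\tau}/\nu e^{s/\tau}$ |
| $\mathrm{KL}(s)$ | $(\mathcal L(s)-\mathcal L^*)/\tau=\mathbb E^+\log(r/q_s)$ |

## 3 Exact Calibration of CRL

Let $F_s(x,y)=p_x^-\{s(x,\cdot)<s(x,y)\}+\frac12p_x^-\{s(x,\cdot)=s(x,y)\}$ be the rank of $y$ among the negatives. Then $\mathcal E(s)=\mathbb E^+F_s$. The ratio $r$ maximizes $\mathcal E$ (Li et al., 2026a, Lemma 3.3), so $\mathcal R(s)=\mathbb E^+(F_r-F_s)$. We use $F_r-F_s$ as a descent direction for $\mathcal L$. The next lemma bounds the cost of moving in this direction.

**Lemma 3.1.** *For every $\lambda>0$ and every anchor with $\nu e^{s/\tau}<\infty$,*
$$\nu\big(q_se^{\lambda(F_r-F_s)}\big)\le\frac{\sinh\lambda}{\lambda}.$$

**Theorem 3.2.** *Every score satisfies $\Psi(\mathcal R(s))\le\mathrm{KL}(s)$. In particular,*
$$
\mathcal E^*-\mathcal E(s)\le\sqrt{\frac{2}{3\tau}\big(\mathcal L(s)-\mathcal L^*\big)}.
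$$
*For each $\varepsilon\in(0,1)$, the infimum of $\mathrm{KL}(s)$ over all distributions and scores with $\mathcal R(s)=\varepsilon$ equals $\Psi(\varepsilon)$. This holds in both SCRL and SSCRL.*

Both proofs are in Appendix B.

**Remark 3.3.** Since $\Psi(\varepsilon)\sim\frac32\varepsilon^2$ as $\varepsilon\to0$, the constant $2/3$ is optimal. It replaces the constant $2$ in Theorem 3.4 of Li et al. (2026a). Also $\Psi(\varepsilon)\to\infty$ as $\varepsilon\to1$, so (1) gives a nontrivial bound at every finite excess risk.

## 4 Generalization Analysis for CRL

**Assumption 4.1.** The scores in the class $\mathcal S$ take values in a common interval of length $\tau b$, where $b\ge1$. The class contains a $\tau/n$-net $\mathcal C$ in the supremum norm with $\log|\mathcal C|\le D$, where $D\ge1$.

This covers the ReLU networks of Li et al. (2026a, Assumption 4.1). For $L$ layers and $d$ weights, their Lemma A.4 allows $b=\max\{1,2B/\tau\}$ and $D=1+d\log(1+4LBn/\tau)$.

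We write $\kappa=e^b$ and $\mathcal A=\inf_{s\in\mathcal S}\mathrm{KL}(s)$. We let $\hat s$ be any measurable minimizer of $\widehat{\mathcal L}$ over $\mathcal S$.

### 4.1 The uniform generalization gap

**Lemma 4.2.** *For every $s\in\mathcal S$,*
$$0\le\mathcal L(s)-\mathbb E\widehat{\mathcal L}(s)\le\tau\log\Big(1+\frac{\kappa-1}{m}\Big).$$

**Theorem 4.3.** *Let Assumption 4.1 hold, let $\delta\in(0,1)$, and put $u=D+\log(4n/\delta)$. With probability at least $1-\delta$,*
$$
\frac1\tau\sup_{s\in\mathcal S}|\mathcal L(s)-\widehat{\mathcal L}(s)|\le b\sqrt{\frac{2u}n}+\frac4n+
\begin{cases}\log\big(1+(\kappa-1)/m\big)&\text{in SCRL},\\[2pt] 2\log\big(1+\sqrt{2\kappa u/m}\big)&\text{in SSCRL}.\end{cases}
$$

The proofs are in Appendix C. Theorems 4.5 and 4.6 of Li et al. (2026a) depend on $m$ through $\kappa^4/m$, and the bound of Whiteley (2026) through $\kappa^2/m$. Theorem 5.1 below shows that $\kappa/m$ is the correct ratio. Removing the exponential therefore requires a different argument.

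### 4.2 Fast rates for the empirical risk minimizer

In the construction below and in the appendices, we rescale and shift so that $\tau=1$ and the scores in $\mathcal S$ lie in $[0,b]$.

The factor $\kappa$ comes from tall spikes of $e^s$ on sets that the negatives rarely hit. Such spikes can change $\mathcal L$ greatly while barely changing $\mathcal E$. For the analysis only, we cut them at the height
$$M=16(1+r).$$

For $s\in\mathcal S$, let $c_s(x)$ be the smallest $c>0$ with $\nu\min\{ce^s,M\}=1$. By continuity it exists and lies in $[e^{-b},1]$. Define
$$
f_s=c_se^s,\qquad t_s=\min\{f_s,M\},\qquad o_s=\log(f_s/t_s),\qquad h_s=(\sqrt{t_s}-\sqrt r)^2 .
$$
Then $t_s$ is a density with values in $[e^{-b},e^b]$, and the overshoot $o_s$ lies in $[0,b]$. We measure the error of $s$ by
$$
H_s=\mathbb E_x\,\nu h_s,\qquad O_s=\mathbb E_x\,\nu(t_so_s).
$$

Let $\varphi$ equal $\log$ on $[\frac12,2]$, extended to $\mathbb R$ by its tangent lines, and let $\eta(z)=(z-1)^4/(1+z)^3$. Put
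$$
\widehat{\mathcal L}_*=P_n[\varphi(z_r)-\log r],\qquad J_s=\varphi(z_r)-\varphi(z_{t_s})-\tfrac12\hat\nu(t_so_s)+81b\,\eta(z_{t_s}).
$$

**Lemma 4.4 (Error decomposition).** *For every $s\in\mathcal S$,*
$$
\widehat{\mathcal L}(s)-\widehat{\mathcal L}_*\ge P_n\big[\log(r/t_s)-o_s-J_s\big],\qquad
\mathbb E\big[\widehat{\mathcal L}(s)-\widehat{\mathcal L}_*\big]\le9\,\mathrm{KL}(s)+4\Gamma_m .
$$

**The inner error.** For a fixed $s$, let $\langle\cdot\rangle$ denote expectation over an anchor and its negatives in SCRL. In SSCRL, let it denote expectation over the anchor with the shared negatives held fixed. Define
$$
\Phi_s=\langle\varphi(z_r)-\varphi(z_{t_s})\rangle,\quad Q_s=\langle\eta(z_{t_s})\rangle,\quad \widehat H_s=\langle\hat\nu h_s\rangle,\quad \widehat O_s=\langle\hat\nu(t_so_s)\rangle .
$$
In the next two lemmas, all these quantities are evaluated at an arbitrary data-dependent index $\tilde s\in\mathcal C$, and we omit the subscript.

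**Lemma 4.5.** *Let $\iota=0$ in SCRL and $\iota=D/m$ in SSCRL. Then*
$$
\begin{aligned}
\mathbb E\Phi&\le\tfrac14\mathbb EH+C(\Gamma_m+\iota), &\mathbb EQ&\le C(\Gamma_m+\iota),\\
\mathbb E\widehat H&\le2\,\mathbb EH+C\iota, &\mathbb E\widehat O&\ge\tfrac12\mathbb EO-Cb\iota .
\end{aligned}
$$

This lemma is where the self-supervised structure enters. By (3), $\mathbb E_xM(x,y)=32$. A shared negative may have large weight for some anchors, but its weight averaged over anchors is bounded.

**The outer error.** Conditionally on any shared negatives, the $n$ terms of the empirical risk are independent. This gives the following estimate.

**Lemma 4.6.** *In both regimes,*
$$
\begin{aligned}
\mathbb EP_n[\log(r/t)-o]&\ge\mathbb E\big[H-\tfrac18O\big]-3bD/n,\\
\mathbb EP_nJ&\le\mathbb E\big[\Phi+\tfrac18\widehat H-\tfrac38\widehat O+82bQ\big]+Cb(\Gamma_m+D/n).
\end{aligned}
$$

**Combining the two errors.** The three lemmas bound $H+O$ at the net point nearest to $\hat s$, and $H$ controls the regret. We obtain our main result, stated for general $\tau$.

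**Theorem 4.7.** *Let Assumption 4.1 hold. In both SCRL and SSCRL, for all $n,m\ge1$,*
$$
\mathbb E\big(\mathcal E^*-\mathcal E(\hat s)\big)^2\le C\Big(\mathcal A+\frac{bD}{N}+b\,\Gamma_m\Big).
$$

**Corollary 4.8.** *Under the same assumption,*
$$
\begin{aligned}
\mathbb E\mathcal L(\hat s)-\mathcal L^*&\le C\tau\kappa\,\big(\mathcal A+D/N+\Gamma_m\big),\\
\mathbb E\big[\mathcal L(\hat s)-\widehat{\mathcal L}(\hat s)\big]&\le C\tau\kappa\,\big(\mathcal A+D/N+\Gamma_m+1/m\big).
\end{aligned}
$$

All proofs for this subsection are in Appendix D. We note three consequences.

*First,* $\Gamma_m\to0$ for every distribution, and
$$
\Gamma_m\le\min\Big\{\frac{\mathbb E^+r^2}{m^2},\ \frac{16\kappa^2}{m^2}+4\mathcal A\Big\}.
$$
For the second bound, observe that $r\le4(\sqrt r-\sqrt{q_s})^2$ on $\{r\ge4\kappa\}$. A positive pair therefore falls in this set with probability at most $4\,\mathrm{KL}(s)$. Apart from the approximation error, the regret is thus $\widetilde O(n^{-1/2}+m^{-1})$ in SCRL and $\widetilde O(n^{-1/2}+m^{-1/2})$ in SSCRL. Each exponent is twice the one that follows from Li et al. (2026a).

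*Second,* the temperature enters the statistical terms of the regret only through the factor $\sqrt b$ and the logarithm inside $D$. To make the contribution of the negatives $O(\varepsilon)$, it suffices to take
$$
m\ge\frac{\sqrt{b\,\mathbb E^+r^2}}{\varepsilon}\quad\text{in SCRL},\qquad m\ge\frac{\sqrt{b\,\mathbb E^+r^2}}{\varepsilon}+\frac{bD}{\varepsilon^2}\quad\text{in SSCRL}.
$$
The model size and the size of the density ratio contribute additively.

*Third,* when $\mathcal A=0$ and $\tau$ is fixed, the excess contrastive risk is $\widetilde O(1/n+1/m^2)$ in SCRL and $\widetilde O(1/n+1/m)$ in SSCRL. The earlier rates were $\widetilde O(1/\sqrt n+1/m)$ and $\widetilde O(1/\sqrt n+1/\sqrt m)$.

## 5 Lower Bounds

We first show that the $m$-terms of Theorem 4.3 are sharp, up to a constant in SCRL and up to the replacement of $u$ by $D$ in SSCRL.

**Theorem 5.1.** *Let $b\ge1$, and let $n\ge1$ and $1\le D\le m$ be integers. In each regime there are a distribution and a class satisfying Assumption 4.1 such that*
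$$
\mathbb E\sup_{s\in\mathcal S}\big(\mathcal L(s)-\widehat{\mathcal L}(s)\big)\ge
\begin{cases}c\tau\log(1+\kappa/m)&\text{in SCRL},\\ c\tau\log\big(1+\sqrt{\kappa D/m}\big)&\text{in SSCRL}.\end{cases}
$$

Next we show that both statistical terms of Theorem 4.7 are needed, including their factor $b$.

**Theorem 5.2.** *Let $n,m,k\ge1$ be integers and let $b\ge2$. The following hold in each regime, for classes with $\mathcal A=0$ and score range at most $\tau b$.*

*(i) There are a distribution with $r\le3/2$ and a class with $\log|\mathcal S|\le k\log(6mn)$ such that every ERM satisfies*
$$\mathbb E\mathcal R(\hat s)\ge c\min\big\{1,\sqrt{bk/N}+1/m\big\}.$$

*(ii) If $b\ge8\log(8m+1)$ and $1/n\le\gamma\le1/2$, there are a distribution with $\Gamma_m\le\gamma+3/m^2$ and a class of two scores such that every ERM satisfies*
$$\mathbb E\mathcal R(\hat s)\ge c\min\{1,\sqrt{b\gamma}\}.$$

The proofs are in Appendix E. These are worst-case statements over the classes allowed by Assumption 4.1. Theorem 5.2 concerns the minimizer of $\widehat{\mathcal L}$ and is not a minimax bound over all algorithms.

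## 6 Conclusion

We found the exact relation between excess contrastive risk and retrieval regret, and the worst-case rate of the contrastive ERM up to a logarithm. Uniform convergence can require exponentially many negatives in $1/\tau$. For retrieval, the dependence on $1/\tau$ is polynomial, and the remaining demand for negatives is set by the density ratio and the model size.

Theorem 4.7 holds in expectation, and we have not optimized its constant. We leave open a high-probability version, the case of negatives drawn from the positive pairs themselves, and the extension to the optimized certainty equivalent losses of Li et al. (2026a).

## Appendix A. Basic tools

Both $\mathcal L$ and $\widehat{\mathcal L}$ are $2$-Lipschitz in the supremum norm. We also use the standard inequality $\mathbb E_x\nu(\sqrt r-\sqrt{q_s})^2\le\mathrm{KL}(s)$.

**Lemma A.1.** *Let $\lambda>0$. If $\mathbb Ee^{\lambda Y_s}\le1$ for each $s\in\mathcal C$, then $\mathbb EY_{\tilde s}\le D/\lambda$ for every random $\tilde s\in\mathcal C$.*

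*Proof.* By Jensen's inequality, $e^{\lambda\mathbb EY_{\tilde s}}\le\sum_{s\in\mathcal C}\mathbb Ee^{\lambda Y_s}\le e^D$. ∎

Let $\bar X$ be the mean of $k$ i.i.d. copies of $X$. On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$, and on $[-1,1]$ we have $e^u\le1+u+u^2$. Hence
$$
\mathbb Ee^{(k/a)(\bar X-2\mathbb EX)}\le1\quad\text{and}\quad\mathbb Ee^{(k/a)(\mathbb EX/2-\bar X)}\le1\qquad\text{if }0\le X\le a,\tag{4}
$$
$$
\mathbb Ee^{\lambda k(\bar X-\mathbb EX-\lambda\mathbb EX^2)}\le1\qquad\text{if }|\lambda X|\le1.\tag{5}
$$

**Lemma A.2** (Boucheron et al., 2003, Theorem 2, with $\theta=1/(2\lambda)$). *Let $Z$ be a bounded function of independent variables $X_1,\dots,X_m$. Let $Z^{(j)}$ be its value when $X_j$ is replaced by an independent copy, and put*
$$V(Z)=\sum_j\mathbb E\big[(Z-Z^{(j)})_+^2\mid X_1,\dots,X_m\big].$$
*Then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\mathbb Ee^{2\lambda^2V(Z)}$ for all $\lambda>0$.*

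## Appendix B. Proofs in Section 3

### B.1 Proof of Lemma 3.1

Fix $x$ and let $Y\sim p_x^-$. Take $\zeta$ uniform on $[0,1]$ and independent of $Y$, and put
$$U=p_x^-\{s<s(Y)\}+\zeta\,p_x^-\{s=s(Y)\}.$$
Define $U'$ in the same way from $r$. Both variables are uniform on $[0,1]$ (Rüschendorf, 2009), and $\mathbb E[U'-U\mid Y]=g(Y)$, where $g=F_r-F_s$.

Let $A=\{q_s>v\}$ and $\alpha=p_x^-(A)$. Up to a null set, $\{Y\in A\}=\{U>1-\alpha\}$. Among events of probability $\alpha$, the integral of $e^{2\lambda U'}$ is largest on $\{U'>1-\alpha\}$. By Jensen's inequality and Cauchy–Schwarz,
$$
\nu(\mathbf 1_Ae^{\lambda g})\le\mathbb E\big[\mathbf 1_A(Y)e^{\lambda(U'-U)}\big]\le\Big(\int_{1-\alpha}^1e^{2\lambda w}dw\int_{1-\alpha}^1e^{-2\lambda w}dw\Big)^{1/2}=\frac{\sinh(\lambda\alpha)}\lambda\le\alpha\,\frac{\sinh\lambda}{\lambda}.
$$
Integrate over $v\in(0,\infty)$ and use $\nu q_s=1$. ∎

### B.2 Proof of Theorem 3.2

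We may assume $\mathcal L(s)<\infty$. Put $\Lambda(\lambda)=\log(\sinh\lambda/\lambda)$. Since $g=F_r-F_s$ is bounded, Lemma 3.1 gives
$$
\mathcal L^*\le\mathcal L(s+\lambda g)=\mathcal L(s)-\lambda\mathbb E^+g+\mathbb E_x\log\nu(q_se^{\lambda g})\le\mathcal L(s)-\lambda\mathcal R(s)+\Lambda(\lambda).
$$
Optimizing over $\lambda$ proves (1). Comparing Taylor coefficients gives $\sinh\lambda/\lambda\le e^{\lambda^2/6}$, so $\Psi(\varepsilon)\ge\frac32\varepsilon^2$.

For sharpness, choose $\lambda$ with $\Lambda'(\lambda)=\coth\lambda-1/\lambda=\varepsilon$. Let the anchor law and $p_x^-$ be uniform on $[0,1)$. Put $v=(y-x)\bmod1$ and $r=e^{\lambda(2v-1)-\Lambda(\lambda)}$. Then (3) holds, so the example belongs to both regimes.

For $s=-\theta v$ with $\theta>0$ we have $F_r=v$ and $F_s=1-v$. Thus $\mathcal R(s)=\mathbb E^+(2v-1)=\varepsilon$. As $\theta\downarrow0$,
$$\mathrm{KL}(s)\to\mathbb E^+\log r=\lambda\varepsilon-\Lambda(\lambda)=\Psi(\varepsilon).\qquad∎$$

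## Appendix C. Proofs in Section 4.1

Fix $s$ and $x$. Let $W_j=e^{s(x,y_j')}\in[1,\kappa]$, with sample mean $\bar W$ and expectation $\mu$.

### C.1 Proof of Lemma 4.2

The difference $\mathcal L(s)-\mathbb E\widehat{\mathcal L}(s)$ is the average over $x$ of $\mathbb E\log(\mu/\bar W)$. By Jensen's inequality, the latter lies between $0$ and $\log\mathbb E[\mu/\bar W]$.

Replace $W_1$ by an independent copy $W_1'$, and call the new sample mean $\bar W'$. By symmetry, $\mathbb E[W_1/\bar W]=1$. Exchanging $W_1$ and $W_1'$ gives
$$
\mathbb E\frac\mu{\bar W}-1=\mathbb E\frac{W_1'-W_1}{\bar W}=\frac1{2m}\mathbb E\frac{(W_1-W_1')^2}{\bar W\bar W'}=\frac1m\mathbb E\frac{(W_1-W_1')_+^2}{\bar W\bar W'}\le\frac{\kappa-1}m\,\mathbb E\frac{W_1}{\bar W}=\frac{\kappa-1}m .\qquad∎
$$

### C.2 Proof of Theorem 4.3

Passing from $\mathcal S$ to $\mathcal C$ costs $4/n$. In SCRL, $\widehat{\mathcal L}(s)$ is a mean of $n$ i.i.d. variables in $[-b,b]$. Hoeffding's inequality, a union bound and Lemma 4.2 give the claim.

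In SSCRL, write
$$\widehat{\mathcal L}(s)=-P_n\log q_s+P_n\log(\bar W/\mu).$$
By Hoeffding's inequality, with probability at least $1-\delta/2$ the first term is within $b\sqrt{2u/n}$ of $\mathcal L(s)$ for all $s\in\mathcal C$.

Put $a=\sqrt{2\kappa u/m}$. For fixed $s$ and $x$ we have $\mathbb EW_1^2\le\kappa\mu$. Apply the sub-Gaussian lower tail bound for nonnegative variables and Bernstein's inequality. With probability at least $1-2e^{-u}$,
$$\mu-a\sqrt\mu\le\bar W\le\mu+a\sqrt\mu+a^2/3.$$
On this event $|\sqrt{\bar W}-\sqrt\mu|\le a$. Since $\bar W,\mu\ge1$, it follows that $|\log(\bar W/\mu)|\le2\log(1+a)$. The anchors are independent of the negatives, so a union bound over $s\in\mathcal C$ and $x_1,\dots,x_n$ has failure probability at most $\delta/2$. ∎

## Appendix D. Proofs in Section 4.2

We write $\Gamma=\Gamma_m$, and we drop the subscript $s$ when the score is fixed.

### D.1 Preliminary estimates

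The function $\varphi$ is concave, and
$$
\varphi\ge\log,\qquad\tfrac12\le\varphi'\le2,\qquad|\varphi'(z)-\varphi'(z')|\le4\min\{1,|z-z'|\}.\tag{6}
$$
The function $\eta$ is convex on $[0,\infty)$, because it is the perspective of $u\mapsto u^4$ evaluated at $(z-1,1+z)$. Its derivative is $(z-1)^3(z+7)/(1+z)^4$. Direct inspection gives
$$
\begin{gathered}
\eta(z)\le\min\{(z-1)^4,|z-1|\},\qquad(1+z)\eta'(z)^2\le49\,\eta(z),\\
81\eta(z)\ge1\ \text{ for }z\le\tfrac12,\qquad81\eta(z)\ge1+z\ \text{ for }z\ge2 .
\end{gathered}\tag{7}
$$
Since $t\le M$, we have $z_t\le16(1+z_r)$. Together with Cauchy–Schwarz, this yields
$$
z_t\le48\quad\text{and}\quad(z_t-z_r)^2\le2(z_t+z_r)\,\hat\nu h\le100\,\hat\nu h\qquad\text{on }\{z_r\le2\}.\tag{8}
$$

For $a\ge0$ put $G(a)=\nu[a\min\{1,a/m\}^2]$, so that $\Gamma=\mathbb E_xG(r)$. Because $\nu(r\mathbf 1_{r\ge1/2})\ge\frac12$, we have $G(r)\ge1/(8m^2)$. Because $M\le32\max\{1,r\}$,
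$$
G(t)\le G(M)\le32^3\big(G(r)+m^{-2}\big)\le C\,G(r).\tag{9}
$$

**Lemma D.1.** *Fix an anchor and two densities $a,a'$. With expectation taken over the negatives,*
$$
\mathbb E[\varphi(z_{a'})-\varphi(z_a)]\le4\,\nu\big[|a'-a|\min\{1,a/m\}\big],\qquad\mathbb E\,\eta(z_a)\le C\,G(a).
$$

*Proof.* By concavity and symmetry, the first expectation is at most $\mathbb E[\varphi'(z_a)(a'-a)(y_1')]$. The variable $z^-=z_a-a(y_1')/m$ is independent of $y_1'$, and $\nu(a'-a)=0$. We may therefore replace $\varphi'(z_a)$ by $\varphi'(z_a)-\varphi'(z^-)$. Now apply (6).

For the second bound, let $a_1=a\mathbf 1_{a\le m}$ and $a_2=a-a_1$. By (7),
$$\eta(z_a)\le16(\hat\nu a_1-\nu a_1)^4+16|\hat\nu a_2-\nu a_2|.$$
We have $\mathbb E|\hat\nu a_2-\nu a_2|\le2\nu a_2\le2G(a)$. Using $a_1\le m$ and $(\nu a_1^2)^2\le\nu a_1\cdot\nu a_1^3$, we also have
$$
\mathbb E(\hat\nu a_1-\nu a_1)^4\le\frac{16\,\nu a_1^4}{m^3}+\frac{3(\nu a_1^2)^2}{m^2}\le\frac{19\,\nu a_1^3}{m^2}\le19\,G(a).\qquad∎
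$$

**Lemma D.2.** *If $f=c(x)e^s$ with $c(x)>0$, then $\mathcal R(s)\le\mathbb E_x\,\nu|\min\{f,M\}-r|$.*

*Proof.* Fix $x$, and let primes denote evaluation at a second point $y'$. Integrals are with respect to $p_x^-\otimes p_x^-$. By symmetrization, the AUC at $x$ equals
$$\tfrac12+\tfrac12\iint(r-r')_+\operatorname{sgn}(f-f').$$
So the regret at $x$ is at most $\iint(r-r')_+\mathbf 1_{f\le f'}$. When $f\le f'$,
$$(r-r')_+\le(r-f)_++\min\{r,(f'-r')_+\}.$$
Jensen's inequality gives $\nu\min\{r,a\}\le\min\{1,a\}$ for each constant $a\ge0$. Hence the regret at $x$ is at most
$$\nu(r-f)_++\nu\min\{1,(f-r)_+\}.$$
Since $M\ge r+1$, this is at most $\nu|\min\{f,M\}-r|$. ∎

### D.2 Proof of Lemma 4.4

The loss of one sample is $\log\hat\nu f-\log t(x,y)-o(x,y)$. For the first claim it therefore suffices to prove
$$
\log\hat\nu f\ge\varphi(z_t)+\tfrac12\hat\nu(to)-81b\,\eta(z_t).\tag{10}
$$
Since $f=te^o$, Jensen's inequality gives $\log\hat\nu f\ge\log z_t+\hat\nu(to)/z_t$. There are three cases.

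- If $z_t\in[\frac12,2]$, then (10) is immediate.
- If $z_t<\frac12$, then $\log z_t\ge-b\ge\varphi(z_t)-b$, and $b\le81b\,\eta(z_t)$ by (7).
- If $z_t>2$, then $\varphi(z_t)-\log z_t\le(z_t-2)/2$. Since $o\le b$, also $(\frac12-\frac1{z_t})\hat\nu(to)\le b(z_t-2)/2$. The sum of these two errors is at most $b(1+z_t)\le81b\,\eta(z_t)$.

For the second claim, use $\log\le\varphi$ and Lemma D.1:
$$
\mathbb E[\widehat{\mathcal L}(s)-\widehat{\mathcal L}_*]=\mathrm{KL}(s)+\mathbb E[\log z_{q_s}-\varphi(z_r)]\le\mathrm{KL}(s)+4\,\mathbb E_x\nu\big[|q_s-r|\min\{1,r/m\}\big].
$$
Put $w=|\sqrt{q_s}-\sqrt r|$. Then $|q_s-r|\le w^2+2w\sqrt r$, so the last integrand is at most $2w^2+r\min\{1,r/m\}^2$. Its integral is at most $2\,\mathrm{KL}(s)+\Gamma$. ∎

### D.3 Proof of Lemma 4.5

**Means.** Fix $s\in\mathcal C$. Clearly $\mathbb E\widehat H_s=H_s$ and $\mathbb E\widehat O_s=O_s$. Lemma D.1 and (9) give $\mathbb EQ_s\le C\Gamma$. Since $|r-t|\le2\sqrt{Mh}$, they also give, by Cauchy–Schwarz,
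$$
\mathbb E\Phi_s\le8\,\mathbb E_x\nu\big[\sqrt{Mh}\,\min\{1,M/m\}\big]\le C\sqrt{H_s\Gamma}\le\tfrac18H_s+C\Gamma.\tag{11}
$$
In SCRL the four quantities are deterministic for each $s$, so the lemma follows. From now on we consider SSCRL, where $\mathbb E_xr(x,y)=1$ and $\mathbb E_xt(x,y)\le32$.

**The linear terms.** The quantity $\widehat H_s$ is the average over the negatives of the function $\mathbb E_xh(x,\cdot)$, which lies in $[0,33]$. Likewise $\widehat O_s$ is the average of $\mathbb E_x(to)(x,\cdot)$, which lies in $[0,32b]$. Their bounds follow from (4) and Lemma A.1.

**The penalty.** For $a\in\{t,r\}$, let $Q(a)=\mathbb E_x\eta(z_a)$, which is at most $33$. Write $a_j=a(x,y_j')$, and write $a_j^\circ$ for the value at an independent copy of $y_j'$. By convexity of $\eta$ and Cauchy–Schwarz in $x$,
$$
\big(Q(a)-Q(a)^{(j)}\big)_+^2\le\frac1{m^2}\Big(\mathbb E_x\big[|\eta'(z_a)|(a_j+a_j^\circ)\big]\Big)^2\le\frac{64}{m^2}\,\mathbb E_x\big[\eta'(z_a)^2(a_j+a_j^\circ)\big].
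$$
Sum over $j$, average over the copies, and use (7):
$$V(Q(a))\le\frac{64}m\,\mathbb E_x\big[\eta'(z_a)^2(z_a+1)\big]\le\frac{3136}m\,Q(a).$$
Let $c_0=1/12544$. Lemma A.2 gives
$$\mathbb Ee^{c_0m(Q(a)-\mathbb EQ(a))}\le\mathbb Ee^{c_0mQ(a)/2}\le\big(\mathbb Ee^{c_0mQ(a)}\big)^{1/2}.$$
Rearranging,
$$
\mathbb Ee^{c_0mQ(a)}\le e^{2c_0m\mathbb EQ(a)}\le e^{Cm\Gamma}.\tag{12}
$$
Taking $a=t$ and applying Lemma A.1 proves the bound on $Q$.

**The main term.** The variable $\Phi_s$ is bounded, since $|\Phi_s|\le2\mathbb E_x(z_r+z_t)\le66$. By (6), for all real $z,z',d,d'$,
$$
\big|[\varphi(z+d)-\varphi(z)]-[\varphi(z'+d')-\varphi(z')]\big|\le2|d-d'|+4|d|\min\{1,|z-z'|\}.
$$
Put $\omega=\min\{1,|z_r-z_t|\}$, computed from the original negatives. Then
$$
|\Phi_s-\Phi_s^{(j)}|\le\frac1m\mathbb E_x\big[2|t_j-r_j|+2|t_j^\circ-r_j^\circ|+4(r_j+r_j^\circ)\,\omega\big].
$$
Cauchy–Schwarz in $x$ gives
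$$(\mathbb E_x|t_j-r_j|)^2\le66\,\mathbb E_xh_j,\qquad\big(\mathbb E_x[(r_j+r_j^\circ)\omega]\big)^2\le2\,\mathbb E_x[(r_j+r_j^\circ)\omega^2].$$
Hence
$$
V(\Phi_s)\le\frac Cm\Big(\widehat H_s+H_s+\mathbb E_x[(1+z_r)\omega^2]\Big)\le\frac Cm\big(\widehat H_s+H_s+Q(r)\big).
$$
The last step uses (8) where $z_r\le2$ and (7) where $z_r>2$.

Now apply Lemma A.2, and separate $\widehat H_s$ from $Q(r)$ by Cauchy–Schwarz. The bounds (4) and (12) extend to smaller exponents by Jensen's inequality. So for all $\lambda>0$ below an absolute constant,
$$
\mathbb Ee^{\lambda m(\Phi_s-\mathbb E\Phi_s)}\le\mathbb Ee^{C\lambda^2m(\widehat H_s+H_s+Q(r))}\le e^{C_1\lambda^2m(H_s+\Gamma)},
$$
where $C_1$ is absolute. Fix such a $\lambda$ with $C_1\lambda\le\frac18$. By (11),
$$\mathbb E\exp\{\lambda m(\Phi_s-H_s/4-C\Gamma)\}\le1.$$
Lemma A.1 completes the proof. ∎

### D.4 Proof of Lemma 4.6

For fixed $s$, both $r$ and $t$ are densities, so $\mathbb E^+\sqrt{t/r}=\mathbb E_x\nu\sqrt{rt}=1-H_s/2$. Therefore
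$$\mathbb E\exp\Big\{\frac n2\big(H_s-P_n\log(r/t)\big)\Big\}\le1.$$
Next, $t=M\ge16r$ wherever $o>0$, so $\mathbb E^+o\le O_s/16$. By (4),
$$\mathbb E\exp\Big\{\frac nb\big(P_no-O_s/8\big)\Big\}\le1.$$
Two applications of Lemma A.1 give the first claim.

For the second claim, let $I=\mathbf 1_{z_r\le2}$. Since $z_t\le16(1+z_r)$, we have $|J_s|\le Cb(1+z_r)$. By (7),
$$|J_s|(1-I)\le Cb\,\eta(z_r).$$
The right side does not depend on $s$, and its mean is at most $Cb\Gamma$.

On $\{I=1\}$, (8) gives $|J_s|\le Cb$, $\hat\nu(to)\le48b$ and $\eta(z_t)\le47$. It also gives
$$J_s^2I\le Cb\big[\hat\nu h+\hat\nu(to)+b\,\eta(z_t)\big].$$
Choose $\lambda=c/b$ so small that $|\lambda J_sI|\le1$ and $\lambda\langle J_s^2I\rangle\le\frac18(\widehat H_s+\widehat O_s+bQ_s)$. Apply (5) to $J_sI$, conditionally on the shared negatives in SSCRL, and then apply Lemma A.1. Restoring the part with $I=0$ in both the sample mean and $\langle\cdot\rangle$, we get
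$$
\mathbb EP_nJ\le\mathbb E\big[\langle J\rangle+\tfrac18(\widehat H+\widehat O+bQ)\big]+Cb(\Gamma+D/n).
$$
Finally, $\langle J_s\rangle=\Phi_s-\frac12\widehat O_s+81bQ_s$. ∎

### D.5 Proof of Theorem 4.7

Let $\tilde s\in\mathcal C$ satisfy $\|\tilde s-\hat s\|_\infty\le1/n$, and put $\Delta=D/N+\Gamma$. Lemmas 4.4–4.6 give
$$
\mathbb E\big[\widehat{\mathcal L}(\tilde s)-\widehat{\mathcal L}_*\big]\ge\big(1-\tfrac14-\tfrac14\big)\mathbb EH_{\tilde s}+\big(\tfrac3{16}-\tfrac18\big)\mathbb EO_{\tilde s}-Cb\Delta.\tag{13}
$$
For each fixed $s\in\mathcal S$ we have $\widehat{\mathcal L}(\tilde s)\le\widehat{\mathcal L}(s)+2/n$. By Lemma 4.4, the left side of (13) is thus at most $9\mathcal A+4\Gamma+2/n$. Hence
$$
\mathbb E[H_{\tilde s}+O_{\tilde s}]\le C(\mathcal A+b\Delta).\tag{14}
$$

Apply Lemma D.2 to $f=c_{\tilde s}e^{\hat s}$. The ratio $\min\{f,M\}/t_{\tilde s}$ lies in $[e^{-1/n},e^{1/n}]$. Therefore
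$$
\mathcal R(\hat s)\le\mathbb E_x\nu|t_{\tilde s}-r|+\frac2n\le2\sqrt{H_{\tilde s}}+\frac2n .
$$
Square this inequality and use (14). ∎

### D.6 Proof of Corollary 4.8

Fix $s,s_0\in\mathcal S$ and put $q=q_{s_0}$. Since $f\ge t$ and $\log\nu f\le\nu(f-t)$,
$$\mathrm{KL}(s)=\mathbb E^+\log(r/f)+\mathbb E_x\log\nu f\le\mathbb E^+\log(r/t)+\mathbb E_x\nu(f-t).$$
By convexity of the exponential, $f-t=t(e^o-1)\le(\kappa/b)\,to$.

Put $d(r,t)=r\log(r/t)-r+t$, so that $\mathbb E^+\log(r/t)=\mathbb E_x\nu\,d(r,t)$.

- If $r<4t$, then $d(r,t)\le(r-t)^2/t\le9h$.
- If $r\ge4t$, then $d(r,t)-d(r,q)=r\log(q/t)+t-q\le3br\le12bh$.

Integrate and take the infimum over $s_0$. Since $b^2\le\kappa$,
$$\mathrm{KL}(s)\le\mathcal A+12bH_s+\frac\kappa bO_s\le\mathcal A+\frac{12\kappa}b(H_s+O_s).$$
Taking $s=\tilde s$ and using (14) with $\mathrm{KL}(\hat s)\le\mathrm{KL}(\tilde s)+2/n$ proves the first claim.

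By (13), $\mathbb E\widehat{\mathcal L}(\hat s)\ge\mathbb E\widehat{\mathcal L}_*-Cb\Delta$. Lemmas 4.2 and 4.4 give $\mathbb E\widehat{\mathcal L}_*\ge\mathcal L^*-\kappa/m-8\mathcal A-4\Gamma$. Together with the first claim, these prove the second. ∎

## Appendix E. Proofs in Section 5

### E.1 Proof of Theorem 5.1

Take a single anchor and $r=1$. Choose $k$ disjoint cells of mass $p$ each, with $k=1$ in SCRL and $k=D$ in SSCRL. Let $\mathcal S$ consist of the $2^k$ scores $b\mathbf 1_A$, where $A$ is a union of cells. Put $\rho=(\kappa-1)k/m$, and let $Z\sim\mathrm{Bin}(m,p)$.

Choose $p=1/(2m)$ if $\rho\ge1$, and $p=1/(m\rho)$ if $\rho<1$. In the latter case $kp\le1/(e-1)$. The centered variable $X=(\rho Z-1)/2$ then satisfies
$$\rho/10\le\mathbb EX^2\le\rho/4,\qquad\mathbb EX^4\le\rho^2/4.\tag{15}$$

**SCRL.** For $A$ equal to the one cell, the expected gap is $\log(1+\rho mp)-\mathbb E\log(1+\rho Z)$.

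If $\rho\ge1$, use $\log(1+\rho Z)\le Z\log(1+\rho)$. The expected gap is then at least
$$\log(1+\rho/2)-\tfrac12\log(1+\rho)=\log\cosh\big(\tfrac12\log(1+\rho)\big)\ge c\log(1+\rho).$$
If $\rho<1$, then by Cauchy–Schwarz and (15) it equals
$$\mathbb E[X-\log(1+X)]\ge\frac12\,\mathbb E\frac{X^2}{1+|X|}\ge\frac{(\mathbb EX^2)^2}{2\,\mathbb E[X^2(1+|X|)]}\ge c\rho .$$

**SSCRL.** Let $A$ be the union of the cells containing fewer than $mp$ negatives. This set is independent of the positives, so its expected gap is
$$\mathbb E\log\frac{1+(\kappa-1)\nu\mathbf 1_A}{1+(\kappa-1)\hat\nu\mathbf 1_A}.$$
If $\rho\ge1$, then $A$ consists of the empty cells, and each cell is empty with probability at least $\frac12$. By concavity, the expectation is at least $\frac12\log(1+\rho/2)$.

If $\rho<1$, the numerator is at most $2$. The expectation is then at least
$$\tfrac{\kappa-1}2\,\mathbb E(\nu\mathbf 1_A-\hat\nu\mathbf 1_A)=\tfrac12\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}\ge c\sqrt\rho .$$
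Since $\kappa-1\ge\kappa/2$, the theorem follows. ∎

### E.2 Proof of Theorem 5.2

**A reduction.** Let every $p_x^-$ be uniform over the items $y=(j,\xi)\in[K]\times\{\pm1\}$. With probability $\frac12$ the anchor is a *test* anchor. It is then a uniform sign $x$, and $r=1+\varepsilon x\xi$ with $\varepsilon\le\frac12$. Otherwise the anchor is a *decoy*, specified below. Each construction satisfies (3).

The class contains $s_*=\log r-\min_y\log r$, so $\mathcal A=0$. All its other members, called alternatives, vanish on the test anchors. The optimal AUC at a test anchor is $\frac12+\frac\varepsilon4$, so every alternative has regret at least $\varepsilon/8$.

Let $W$ be the largest contribution of the decoy samples to $\widehat{\mathcal L}(s_*)-\widehat{\mathcal L}(s)$, over all alternatives $s$. Its law does not depend on $\varepsilon$. We claim that if $c_1,c_2>0$ are absolute constants and
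$$
\mathbb P(W\ge g)\ge c_1\quad\text{for some }g\ge c_2/n,\tag{16}
$$
then $\mathbb E\mathcal R(\hat s)\ge c\min\{1,\sqrt g\}$ for a suitable $\varepsilon$.

Let $\bar\xi_i$ be the mean sign of the negatives of sample $i$. For every alternative $s$, the test samples contribute to $\widehat{\mathcal L}(s)-\widehat{\mathcal L}(s_*)$ the amount
$$
Y=\frac1n\sum_{i\text{ test}}\log\frac{1+\varepsilon x_i\xi_i}{1+\varepsilon x_i\bar\xi_i}\le\varepsilon^2+\frac\varepsilon n\sum_{i\text{ test}}x_i(\xi_i-\bar\xi_i).
$$
The products $x_i\xi_i$ are independent with mean $\varepsilon$. The products $x_i\bar\xi_i$ are centered and uncorrelated in both regimes. Hence $\mathbb EY_+\le2\varepsilon^2+2\varepsilon/\sqrt n$.

Take $\varepsilon=c\min\{1,\sqrt g\}$ with $c$ small. Markov's inequality gives $\mathbb P(Y\ge g)\le c_1/2$. So with probability at least $c_1/2$ we have $W>Y$, and then $s_*$ is not a minimizer. This proves the claim.

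To verify (16), we will twice use the Paley–Zygmund inequality $\mathbb P(W\ge\mathbb EW/2)\ge(\mathbb EW)^2/(4\mathbb EW^2)$, which holds whenever $\mathbb EW>0$.

**The term $\sqrt{bk/N}$.** Take $K=4m$. Let the decoys be uniform on $[T]$ with $r=1$, where $T=n$ in SCRL and $T=1$ in SSCRL. On the decoys, the alternatives are $b\mathbf 1_A(x,j)$ with $A\subset[T]\times[K]$ and $|A|\le k$. Thus $|\mathcal S|\le1+(4mn+1)^k\le(6mn)^k$.

Call a decoy sample *free* if no negative attached to the anchor value $x_i$ has first coordinate $j_i$. The expected number of such negatives is at most $\frac32m/K<\frac12$. Each sample is therefore a free decoy with probability at least $\frac14$. It follows that, with probability at least $\frac17$, there are at least $n/8$ free samples.

The free samples occupy at most $\min\{n,TK\}\le4N$ cells $(x,j)$. Let $A$ consist of the $k$ fullest of these cells, or of all of them if there are fewer. Under this alternative every negative has score zero, and each positive in $A$ lowers the empirical risk by $b/n$. So (16) holds with $g=\frac b{32}\min\{1,k/N\}$.

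**The term $1/m$.** This term is dominated by the previous one unless we are in SCRL with $n\ge m^2$, so assume that case. Let the decoys be a second copy of the uniform signs, with $r=1+x\xi/2$. Up to a shift, the single alternative is $\log(1+\theta x\xi)$ on the decoys, where $\theta=\frac12+\beta$ and $\beta=1/(24m)$. Its range is less than $2$.

As a function of $\theta$, the expected loss on a decoy is
$$-\mathbb E^+\log(1+\theta x\xi)+\mathbb E\log(1+\theta\bar\xi).$$
When $\theta$ moves from $\frac12$ to $\frac12+\beta$, the first term increases by a KL divergence. This is at most the $\chi^2$ divergence $\beta^2/(1-\theta^2)\le3\beta^2$. The second term has derivative
$$-\theta\,\mathbb E\frac{\bar\xi^2}{1+\theta\bar\xi}\le-\frac1{4m}=-6\beta.$$
Hence $\mathbb EW\ge\frac32\beta^2$.

The variable $W$ is a mean of $n$ independent terms bounded by $C\beta$, so $\operatorname{Var}W\le C\beta^2/n\le C\beta^4$. By Paley–Zygmund, (16) holds with $g=\beta^2/2$. Choosing whichever of the two constructions gives the larger bound proves (i).

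**The term $\sqrt{b\gamma}$.** Take $K=8m$. A set of *active* decoys, of total mass $\gamma$, is uniform on $[K]$ and has $r=\frac12+\frac K2\mathbf 1_{j=x}$. The remaining decoys have $r=1$. Then $\Gamma_m\le\gamma+3/m^2$. The single alternative is $b\mathbf 1_{j=x}$ on the active decoys and zero elsewhere.

On an active decoy, the loss of $s_*$ is at least $-\log(K+1)\ge-b/8$. The expected loss of the alternative is at most $-b/2+bm/K=-3b/8$. Thus $\mathbb EW\ge b\gamma/4$.

Also, $|W|$ is at most $2b$ times the fraction of samples that are active decoys. Hence, in both regimes,
$$\mathbb EW^2\le4b^2(\gamma^2+\gamma/n)\le8b^2\gamma^2.$$
By Paley–Zygmund, (16) holds with $g=b\gamma/8$. This proves (ii). ∎
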